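# An exact task diversity threshold for in-context regression by Transformers with a description-length penalty

Claude

*Autonomous unpublished manuscript*

**Abstract.** Transformers pretrained on few regression tasks tend to memorize them, while those pretrained on many learn a general in-context algorithm. Sharp descriptions of this transition have relied on restricted models such as linear attention. Here, we prove an exact threshold for deep softmax Transformers with ReLU layers and clipped outputs, pretrained by globally minimizing squared loss plus $\lambda$ times description length, or by sampling the associated Gibbs posterior. The data are isotropic Gaussian in dimension $d\to\infty$, with noise variance $\rho>0$, context length $\alpha d$, $\kappa d$ tasks and $\tau d^2$ pretraining prompts. Let $\sigma^2$ be the Bayes error on new tasks, and assume $\lambda>2\sigma^2$. The threshold is
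$$\kappa_c=\frac{2\tau}{(\lambda-2\sigma^2)(1+\alpha\rho/\sigma^4)}.$$
Above it, the network converges to ridge regression and is Bayes-optimal on unseen tasks. Below it, the network departs from ridge regression on the pretraining tasks and stores order $d$ nats per task. The proof rests on a sharp information inequality that holds for every architecture with clipped outputs and every training algorithm.

## I. Introduction

A pretrained Transformer can solve problems that are specified only by examples in its prompt. This ability, in-context learning (ICL), sits uneasily with the way the model is trained. When pretraining uses finitely many tasks, the best predictor for the pretraining distribution recognizes the task and retrieves it from memory. Raventós *et al.* [1] nevertheless found that, beyond a certain number of linear regression tasks, Transformers abandon retrieval and implement ridge regression.

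Lu, Letey, Zavatone-Veth, Maiti and Pehlevan [2] identified a scaling limit for this phenomenon. The context length and number of tasks grow like the dimension $d$, and the number of prompts grows like $d^2$. They solved a reduced linear attention model in this limit and found a phase transition after a further limit of long contexts and abundant data. Their experiments suggest that deep nonlinear Transformers obey the same scalings.

One layer of linear attention, however, can implement neither ridge regression nor task retrieval. Is there a sharp transition for a network that can do both? Where is it, and how does it depend on the amount of data, the context length and the noise? We answer these questions for Transformers regularized by description length.

### A. Related work

**Empirical studies of task diversity.** Carroll *et al.* [3] and Wurgaft *et al.* [4] explain the transition of [1] as a tradeoff between loss and complexity. The model of [4] is closest to ours. It places a complexity prior on two predictors, one memorizing and one generalizing, and fits three parameters to trained networks. We take the tradeoff from these works, but optimize over all Transformers. Gibson, Cui and Reddy [5] study the mechanisms involved and the role of capacity.

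**Solvable models of ICL.** The approach of [2] has been extended to critical behavior [6], training dynamics [7] and single-index targets [8]. Turnbull and Simon [9] use an approximate spectral theory to show that kernel machines first generalize and then memorize. In a topic model, Cagnetta and Christensen [10] find a crossover to specialization when the training tokens outnumber the task parameters. This is the analogue of our scale $n\asymp kd$. To our knowledge, no earlier work proves an exact threshold for a model class that can both run ridge regression and store the tasks.

**Description length and information.** Our learning rule is two-part minimum description length (MDL) [11], whose regularization path in classification is studied in [12]. General bounds on overfitting by mutual information [13] do not give the constants needed to locate a transition. We use the Gaussian pinning argument of stochastic localization [14], coding with side information [15], the efficiency of sparse quantizers at low rate [16], and the implementation of gradient descent by attention [17, 18].

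### B. Summary of contributions

1. We locate the transition exactly for MDL and Gibbs pretraining, at all finite positive $\alpha,\tau,\rho$ and all $\lambda>2\sigma^2$ (Theorem 1). The stored task information per prompt vanishes continuously at the threshold.
2. We bound how far any learner with clipped outputs can push its training error below the Bayes error, per nat of stored information (Theorem 2).
3. We show that Transformers of width $O(d)$ and depth $O(\log d)$ come arbitrarily close to this bound (Proposition 1).
4. With infinitely many prompts, we prove that the transition appears in the order parameter $g_{\rm task}$ of [2] (Theorem 3).

## II. Problem formulation

### A. ICL of linear regression

A task is a vector $w\in\mathbb R^d$. It generates independent pairs
$$x_i\sim\mathcal N(0,I_d/d),\qquad y_i=\langle x_i,w\rangle+\epsilon_i,\qquad \epsilon_i\sim\mathcal N(0,\rho).$$
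A prompt $Z$ consists of a context $\mathcal C=(X,y)$ of $\ell$ pairs, with $X\in\mathbb R^{d\times\ell}$, and a query $x=x_{\ell+1}$. The target is $y_{\ell+1}$.

### B. Pretraining data

The tasks $W=(w_1,\dots,w_k)$ are drawn independently from $\mathcal N(0,I_d)$. The dataset $\mathcal D$ contains $n$ samples $S_\mu=(Z^\mu,y^\mu_{\ell+1})$, independent given $W$. As in the derivations of [2], each task generates exactly $n/k$ samples. We write $w^\mu$ for the task of sample $\mu$.

### C. Transformers and their description length

Context tokens are embedded as $(x_i,y_i,0,0)$ and the query as $(0,0,x,1)$, padded with zeros. Each block applies multi-head softmax attention and then a two-layer ReLU network, both with residual connections. There is no layer normalization. Depth, width and the number of heads are unrestricted, and weights are dyadic rationals. The prediction $f_\theta(Z)$ is one coordinate of the last token, clipped to $[-\log d,\log d]$.

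We use a simple prefix code. Each weight array is written as a sum of rectangular blocks, each a scalar times either an identity or a $0$–$1$ matrix. An integer $N$ specifying a size, position, numerator or exponent costs $O(\log(2+|N|))$ nats. A $0$–$1$ matrix with $N$ entries and $s$ ones costs $\log\binom Ns+O(\log(2+N))$ nats. Let $L(\theta)$ be the length of the shortest description. By Kraft's inequality $\sum_\theta e^{-L(\theta)}\le1$, and we let $\pi\propto e^{-L}$ be the corresponding prior.

### D. Model pretraining

Let $e^{\rm train}(\theta)=\frac1n\sum_\mu(y^\mu_{\ell+1}-f_\theta(Z^\mu))^2$. The *MDL learner* minimizes
$$n\,e^{\rm train}(\theta)+\lambda L(\theta).$$
The *Gibbs learner* samples $\theta$ with probability proportional to $\pi(\theta)\exp(-n\,e^{\rm train}(\theta)/\lambda)$. In both cases the law $p_{\mathcal D}$ of the output satisfies
$$\mathbb E_{\theta\sim p_{\mathcal D}}\,n\,e^{\rm train}(\theta)+\lambda\,{\rm KL}(p_{\mathcal D}\|\pi)\le\min_\theta\big[n\,e^{\rm train}(\theta)+\lambda L(\theta)\big].\tag{1}$$
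Indeed, a point mass has ${\rm KL}(\delta_\theta\|\pi)\le L(\theta)$, and the Gibbs posterior minimizes the left side. We use no other property of the learners.

### E. Evaluation and the ridge baseline

Following [2], $e^{\rm ICL}(\theta)$ is the mean squared error on a fresh prompt from a fresh task. The in-distribution error $e^{\rm IDG}(\theta)$ uses a fresh prompt from a uniformly chosen pretraining task, and $g_{\rm task}=e^{\rm ICL}-e^{\rm IDG}$.

The Bayes-optimal predictor on fresh tasks is ridge regression:
$$f^*(Z)=\langle x,\hat w\rangle,\qquad \hat w=\Sigma Xy/\rho,\qquad \Sigma=(I_d+XX^\top/\rho)^{-1}.$$
We write $\sigma_d^2$ for its ICL error. The quantities $\Delta^{\rm ICL}(\theta)$ and $\Delta^{\rm IDG}(\theta)$ are the means of $(f_\theta-f^*)^2$ under the two test distributions.

## III. Theoretical results

### A. Joint asymptotic limit

We fix $\alpha,\kappa,\tau,\rho\in(0,\infty)$ and let $d\to\infty$ with
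$$\ell/d\to\alpha,\qquad k/d\to\kappa,\qquad n/d^2\to\tau.$$
Then $\sigma_d^2$ converges to the positive solution $\sigma^2$ of $\sigma^4+(\alpha-\rho-1)\sigma^2-\alpha\rho=0$. Define
$$a=\frac1{1+\alpha\rho/\sigma^4},\qquad \lambda_c=2\sigma^2+\frac{2a\tau}{\kappa},\qquad \kappa_c=\frac{2a\tau}{\lambda-2\sigma^2}.\tag{2}$$
For $\lambda>2\sigma^2$, the conditions $\kappa>\kappa_c$ and $\lambda>\lambda_c$ are equivalent. All proofs are in the Supplementary Information.

### B. The transition in task diversity

**Theorem 1 (Exact threshold).** *Let $\lambda>2\sigma^2$, and let $\theta$ be the output of the MDL or Gibbs learner.*

*(i) If $\kappa>\kappa_c$, then $I(\theta;\mathcal D)=O(d)$ and, in probability,*
$$\Delta^{\rm ICL}(\theta),\ \Delta^{\rm IDG}(\theta)\to0,\qquad e^{\rm ICL}(\theta),\ e^{\rm IDG}(\theta)\to\sigma^2.$$

*(ii) If $\kappa<\kappa_c$, then $\liminf\mathbb E\Delta^{\rm IDG}(\theta)>0$, $\limsup\mathbb E e^{\rm train}(\theta)<\sigma^2$, and*
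$$0<\liminf\frac{I(\theta;W)}n\le\limsup\frac{I(\theta;W)}n\le\log\frac{\kappa_c}{\kappa}.$$

The information stored per task thus changes from $O(1)$ to $\Theta(d)$ nats at $\kappa_c$. The transition is sharp at finite $\alpha$ and $\tau$, and above it the network reaches the Bayes error itself.

The threshold is proportional to $\tau$, so adding prompts at fixed diversity eventually ends the ridge phase. This agrees with the transience reported in [3, 4]. Long contexts act in the opposite direction: as $\alpha\to\infty$, $\kappa_c\sim2\tau\rho/(\alpha(\lambda-2\rho))$.

### C. A bound for every training algorithm

**Theorem 2 (Information inequality).** *Fix $\lambda>2\sigma^2$ and $\varepsilon>0$. Let $\theta$ be any random variable jointly distributed with $(W,\mathcal D)$, indexing measurable predictors with $|f_\theta|\le\log d$. For all large $d$,*
$$\frac n\lambda\big(\sigma_d^2-\mathbb Ee^{\rm train}(\theta)\big)\le I(\theta;\mathcal D\mid W)+\frac n2\log\Big(1+\frac{2\kappa_c}{\kappa}\frac{I(\theta;W)}n\Big)+\varepsilon I(\theta;W)+Cd.\tag{3}$$
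*Neither $C$ nor the required size of $d$ depends on $\theta$ or on the family of predictors.*

Since $\log(1+u)\le u$, every training algorithm with clipped outputs satisfies
$$\sigma^2-\mathbb Ee^{\rm train}(\theta)\le\lambda\,\frac{I(\theta;\mathcal D)}n+o(1)\qquad\text{for each }\lambda>\lambda_c.\tag{4}$$
So $\lambda_c$ bounds the total training loss that one stored nat can remove. The term $2\sigma^2$ comes from fitting the residuals of individual prompts, and the term $2a\tau/\kappa$ from learning about the tasks.

### D. Partial memorization attains the bound

**Proposition 1.** *There are Transformers $\theta_0,\theta_1$ of width $O(d)$ and depth $O(\log d)$ with the following properties.*

*(a) $L(\theta_0)=O(\log^4d)$ and $\Delta^{\rm ICL}(\theta_0)=O(1/d)$.*

*(b) For each $0<\lambda<\lambda_c$, one can choose $\theta_1$ as a function of $(W,\mathcal D)$ so that*
$$\liminf\big[\sigma_d^2-\mathbb Ee^{\rm train}(\theta_1)-\lambda\,\mathbb EL(\theta_1)/n\big]>0.$$

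By (1), the MDL learner therefore violates (4) for every $0<\lambda<\lambda_c$. The constant $\lambda_c$ is optimal.

For each task, the network $\theta_1$ mixes $w_j$ with the noise in that task's training gradient. It records only the approximate positions of the largest coordinates of this mixture, and uses the context to resolve them. The same bits then fit the task and the residuals at once, which is why the two terms of $\lambda_c$ add. A comparison between ridge regression and complete memorization does not see this strategy.

### E. Infinitely many pretraining prompts

**Theorem 3.** *Fix $\bar\lambda>0$, and let $\theta$ minimize $e^{\rm IDG}(\theta)+\bar\lambda L(\theta)/d^2$. If $\kappa>2a/\bar\lambda$, both test errors converge to $\sigma^2$ in probability, so $g_{\rm task}\to0$. If $\kappa<2a/\bar\lambda$, then $\limsup\mathbb Ee^{\rm IDG}<\sigma^2$ and $\liminf\mathbb Eg_{\rm task}>0$.*

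## IV. Discussion

The scaling limit of [2] supports an exact phase transition well beyond linear attention. Under a description-length penalty, its location depends little on the architecture. The proof of Theorem 1(i) applies to any coded family of clipped predictors that contains a model with $L=O(d)$ and $\Delta^{\rm ICL}=O(1/d)$. Both parts remain true if the width and depth are restricted to large constant multiples of $d$ and $\log d$.

Several limitations remain. Theorem 2 covers gradient-based training, but Theorems 1 and 3 concern exact optimization or sampling. They also require ridge regression to have a short description, so they do not cover ordinary weight decay. We do not treat the critical point itself.

Below the threshold we prove that tasks are stored, but we do not compute the test errors. In particular, we do not claim that ICL fails there: a network can store its pretraining tasks and revert to ridge regression on other prompts. Finding the learning curves in this phase is a natural next problem.

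## References

[1] A. Raventós, M. Paul, F. Chen, S. Ganguli, Pretraining task diversity and the emergence of non-Bayesian in-context learning for regression, arXiv:2306.15063.

[2] Y. M. Lu, M. I. Letey, J. A. Zavatone-Veth, A. Maiti, C. Pehlevan, Asymptotic theory of in-context learning by linear attention, arXiv:2405.11751.

[3] L. Carroll *et al.*, Dynamics of transient structure in in-context linear regression Transformers, arXiv:2501.17745.

[4] D. Wurgaft *et al.*, In-context learning strategies emerge rationally, arXiv:2506.17859.

[5] C. Gibson, W. Cui, G. Reddy, Distinct mechanisms underlying in-context learning in transformers, arXiv:2604.12151.

[6] D. Kim, S. Choi, H. Jeon, J. H. Han, Landau theory of quenched criticality in linear in-context learning, arXiv:2608.28059.

[7] R. Bai, H. Huang, Solvable dynamical model of in-context learning, arXiv:2611.00921.

[8] H. Gu, Y. Xu, L. Zdeborová, In-context learning of single-index targets: comparing kernel and feature learners, arXiv:2610.01712.

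[9] J. Turnbull, J. Simon, You don't need feature learning to do in-context learning, arXiv:2611.13431.

[10] F. Cagnetta, C. L. Christensen, In-context learning before specialisation, arXiv:2610.21901.

[11] A. Barron, T. Cover, Minimum complexity density estimation, IEEE Trans. Inf. Theory (1991).

[12] X. Zhu, N. Srebro, Quantifying overfitting along the regularization path for two-part-code MDL in supervised classification, arXiv:2503.02110.

[13] A. Xu, M. Raginsky, Information-theoretic analysis of generalization capability of learning algorithms, NeurIPS (2017).

[14] A. El Alaoui, A. Montanari, An information-theoretic view of stochastic localization, IEEE Trans. Inf. Theory (2022); R. Eldan, Taming correlations through entropy-efficient measure decompositions, Probab. Theory Relat. Fields (2020).

[15] A. Wyner, J. Ziv, The rate-distortion function for source coding with side information at the decoder, IEEE Trans. Inf. Theory (1976).

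[16] D. Marco, D. Neuhoff, Low-resolution scalar quantization for Gaussian sources and squared error, IEEE Trans. Inf. Theory (2006).

[17] J. von Oswald *et al.*, Transformers learn in-context by gradient descent, ICML (2023).

[18] Y. Bai, F. Chen, H. Wang, C. Xiong, S. Mei, Transformers as statisticians, NeurIPS (2023).

[19] B. Maurey, Some deviation inequalities, Geom. Funct. Anal. (1991).

---

# SUPPLEMENTARY INFORMATION

## S1. Notation

Logarithms are natural, and $c,C>0$ are constants independent of $d$. A quantity is *negligible* if it decays faster than every power of $d$. Put
$$\gamma=\tau/\kappa,\qquad D=\sigma^2-\rho\in(0,1),\qquad z=w-\hat w,\qquad r=y_{\ell+1}-f^*(Z)=\langle x,z\rangle+\epsilon_{\ell+1}.$$
We use the Donsker–Varadhan inequality and its consequence for events:
$$\mathbb E_Q\varphi\le{\rm KL}(Q\|P)+\log\mathbb E_Pe^\varphi,\tag{S1}$$
$$Q(E)\le\frac{{\rm KL}(Q\|P)+\log2}{\log(1/P(E))}.\tag{S2}$$

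Let $Q_\mu$ be the law of $(\theta,w^\mu,S_\mu)$. Let $P_\mu$ be the law obtained by replacing $S_\mu$ with a fresh sample from the same task. Averaging $P_\mu$ over $\mu$ gives the IDG test distribution. We have ${\rm KL}(Q_\mu\|P_\mu)=I(\theta;S_\mu\mid w^\mu)\le I(\theta;S_\mu\mid W)$. Mutual information is superadditive over independent variables, so
$$\sum_\mu{\rm KL}(Q_\mu\|P_\mu)\le I(\theta;\mathcal D\mid W),\qquad\sum_jI(\theta;w_j)\le I(\theta;W).\tag{S3}$$

For a correction $g=g_\theta(Z)$ to ridge regression, define its training gain
$$\Gamma(g)=\sum_\mu\big(2r_\mu g(Z^\mu)-g(Z^\mu)^2\big).$$
The correction *associated with* $f_\theta$ is $g=(f_\theta-f^*)\mathbf 1\{|f^*|\le\log d\}$. It satisfies $|g|\le2\log d$. The event $|f^*|>\log d$ has negligible probability, so up to a negligible error
$$\mathbb E\Gamma(g)=n\big(\sigma_d^2-\mathbb Ee^{\rm train}(\theta)\big).\tag{S4}$$

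## S2. The Ridge Posterior and the Value of Task Information

Given $X$, the vectors $\hat w\sim\mathcal N(0,I-\Sigma)$ and $z\sim\mathcal N(0,\Sigma)$ are independent. Moreover $z$ has law $\mathcal N(0,\Sigma)$ given $\mathcal C$, so $\mathbb E[r\mid Z]=0$.

By the Marchenko–Pastur law, $D(s)=\lim\frac1d{\rm tr}(sI+XX^\top/\rho)^{-1}$ solves $1/D(s)=s+\alpha/(\rho+D(s))$. At $s=1$ this is the equation for $\sigma^2=\rho+D$. Differentiating gives
$$\frac{D}{-D'(1)}=\frac1D-\frac{\alpha D}{\sigma^4}=1+\frac{\alpha\rho}{\sigma^4}.$$
Hence
$$\tfrac1d{\rm tr}\,\Sigma\to D,\qquad\tfrac1d{\rm tr}\,\Sigma^2\to aD.\tag{S5}$$
Changing one column of $X$ changes these normalized traces by $O(1/d)$. By McDiarmid's inequality, any fixed deviation from (S5) has probability at most $e^{-cd}$. By Gaussian concentration, the same holds for $\|z\|^2/d\to D$, $\|\hat w\|^2/d\to1-D$ and $\langle w,\hat w\rangle/d\to1-D$.

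**Lemma 1.** *Fix $\varepsilon>0$. For all large $d$, every $U$ that is conditionally independent of the sample given $w$ satisfies*
$$\mathbb E\big\|\mathbb E[z\mid\mathcal C,U]\big\|^2\le(2a+\varepsilon)I(w;U)+1.$$

*Proof.* Let $\delta=\mathbb E[z\mid\mathcal C,U]$. Primes denote the same objects for the context $\mathcal C'$ containing all $\ell+1$ pairs.

By (S1) with linear $\varphi$, a law with mean $\delta'$ has divergence at least $\frac12\delta'^\top\Sigma'^{-1}\delta'$ from $\mathcal N(0,\Sigma')$. The pairs are exchangeable, so
$$2I(w;U)\ge2I(w;U\mid\mathcal C')\ge\mathbb E\|\delta'\|^2+\frac{\ell+1}\rho\,\mathbb E\langle x,\delta'\rangle^2.\tag{S6}$$
The Gaussian update is $z'=z-\Sigma x\,r/(\rho+x^\top\Sigma x)$. Therefore
$$\mathbb E[\delta'\mid\mathcal C,x,U]=\delta-\frac{\Sigma x\langle x,\delta\rangle}{\rho+x^\top\Sigma x}.$$
Conditional Jensen gives
$$\mathbb E\|\delta'\|^2\ge\Big(1-\frac2{\rho d}\Big)\mathbb E\|\delta\|^2,\qquad\mathbb E\langle x,\delta'\rangle^2\ge\mathbb E\frac{\rho^2\langle x,\delta\rangle^2}{(\rho+x^\top\Sigma x)^2}.$$
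Under the law of $x$ reweighted by $\langle x,\delta\rangle^2$, the mean of $x^\top\Sigma x$ is at most $({\rm tr}\,\Sigma+2)/d$. By Jensen again, the last expectation is at least
$$\mathbb E\,\frac{\rho^2\|\delta\|^2/d}{(\rho+({\rm tr}\,\Sigma+2)/d)^2}.$$
For fixed $\varepsilon'>0$, the event ${\rm tr}\,\Sigma/d>D+\varepsilon'$ contributes at most $de^{-cd}$ to $\mathbb E\|\delta\|^2$. Thus (S6) gives
$$2I(w;U)\ge\big(1+\alpha\rho/\sigma^4-O(\varepsilon')\big)\,\mathbb E\|\delta\|^2-o(1).$$
Taking $\varepsilon'$ small proves the lemma. ∎

## S3. A Maximal Inequality for Random Projections

A learner can also adapt to the training residuals, so we must control an exponential moment. The errors must be proportional to the stored information, because an additive $o(1)$ error would not suffice for Theorem 1(i).

**Lemma 2.** *Fix $\beta,\varepsilon>0$. Let $\mathfrak m,\mathfrak m_0$ be probability measures on the unit ball of $\mathbb R^d$, with*
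$$\mathfrak m_0\{u:|\langle u,u'\rangle|>\beta/4\}\le2e^{-\beta^2d/32}\quad\text{for all }\|u'\|\le1.$$
*Let $\bar u$ be the mean of $\mathfrak m$, $G=\|\bar u\|^2$ and $S=\|{\rm Cov}(\mathfrak m)\|_F^2$. For $\xi\sim\mathcal N(0,I_d)$ put $N(t)=\int e^{t\langle\xi,u\rangle-t^2\|u\|^2/2}\,d\mathfrak m(u)$. Then, for $d\ge d_0(\beta,\varepsilon)$,*
$$\mathbb E\sup_{|t|\le\log^2d}N(t)e^{-\beta t^2/2}\le\sqrt{1+G/\beta}+\varepsilon G+C_{\beta,\varepsilon}S+\varepsilon\,\frac{{\rm KL}(\mathfrak m\|\mathfrak m_0)+1}d.$$

*Proof.* For a signed measure $\mathfrak n$ on the ball, the same integral has a Hermite expansion $\sum_jt^jH_j(\mathfrak n)/j!$, where
$$\mathbb EH_j(\mathfrak n)^2=j!\,\Big\|\int u^{\otimes j}d\mathfrak n\Big\|^2=j!\iint\langle u,u'\rangle^j\,d\mathfrak n\,d\mathfrak n.$$
We split the range of $t$ at a large constant $t_1$.

*Step 1: large $t$.* Set $c=\beta^2/64$. Call $u$ *heavy* if $\mathfrak m\{u':|\langle u,u'\rangle|>\beta/4\}>e^{-cd}$. By Fubini and Markov, the heavy set has $\mathfrak m_0$-measure at most $2e^{-cd}$. By (S2), its $\mathfrak m$-measure $p$ satisfies
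$$p\le2\big({\rm KL}(\mathfrak m\|\mathfrak m_0)+1\big)/(cd).$$

For fixed $u$, write $\langle\xi,u\rangle=\|u\|\zeta$ with $\zeta$ standard normal. Then
$$\sup_{|t|>t_1}e^{t\|u\|\zeta-t^2(\|u\|^2+\beta)/2}\le\min\big\{e^{\zeta^2/(2+2\beta)},\,e^{\zeta^2/2-\beta t_1^2/2}\big\}.$$
The mean of the right side tends to $0$ as $t_1\to\infty$, by dominated convergence. Heavy points therefore contribute an arbitrarily small multiple of $p$.

Let $\mathfrak n$ be the restriction of $\mathfrak m$ to the other points, and let $J=\lfloor\sqrt d\rfloor$. The Hermite terms with $j>J$ contribute at most $\sum_{j>J}(\log d)^{2j}/\sqrt{j!}$ in expectation, which is negligible. By Cauchy–Schwarz,
$$\sum_{j\le J}\frac{t^jH_j(\mathfrak n)}{j!}\le e^{\beta t^2/4}\sqrt{1+V},\qquad V=\sum_{j=1}^J\frac{(2/\beta)^jH_j(\mathfrak n)^2}{j!}.$$
We bound $\mathbb EV=\sum_{j=1}^J\iint(2\langle u,u'\rangle/\beta)^j\,d\mathfrak n\,d\mathfrak n$ in three parts.

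- The term $j=1$ is at most $4(G+p^2)/\beta$.
- For $j\ge2$, pairs with $|\langle u,u'\rangle|\le\beta/4$ contribute at most $8\beta^{-2}\iint\langle u,u'\rangle^2d\mathfrak m\,d\mathfrak m\le16\beta^{-2}(S+G^2)$.
- The remaining pairs have mass at most $e^{-cd}$, so they contribute at most $e^{O(\sqrt d)-cd}$.

Hence $\mathbb EV\le C_\beta(G+S+p)$, up to a negligible term. For $|t|>t_1$, the partial sum times $e^{-\beta t^2/2}$ is at most $1+e^{-\beta t_1^2/4}V$.

For $t_1$ large enough, the supremum over $t_1<|t|\le\log^2d$ is therefore at most $1+R$, where $R\ge0$ and
$$\mathbb ER\le\tfrac\varepsilon2G+S+\varepsilon\big({\rm KL}(\mathfrak m\|\mathfrak m_0)+1\big)/d.$$
The supremum over $|t|\le t_1$ is at least $N(0)=1$. It suffices to bound that supremum and add $R$.

*Step 2: bounded $t$.* Write $u=\bar u+v$ and expand $u^{\otimes j}$. Terms with exactly one factor $v$ have mean zero. For $s\ge2$,
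$$\Big\|\int v^{\otimes s}d\mathfrak m\Big\|^2=\iint\langle v,v'\rangle^s\,d\mathfrak m\,d\mathfrak m\le4^{s-2}S.$$
Thus $\|\int u^{\otimes j}d\mathfrak m-\bar u^{\otimes j}\|\le3^j\sqrt S$. With $h=\langle\xi,\bar u\rangle$, it follows that for $|t|\le t_1$,
$$N(t)\le e^{th-t^2G/2}+t^2Y,\qquad Y=\sum_{j\ge2}\frac{t_1^{j-2}|H_j(\mathfrak m-\delta_{\bar u})|}{j!},\qquad\mathbb EY^2\le CS.$$

Put $t_0=h/(G+\beta)$, $A=e^{h^2/(2G+2\beta)}\ge1$ and $q(t)=\min\{(t-t_0)^2,t_1^2\}$. For a constant $c'=c'(\beta,t_1)>0$ and all $|t|\le t_1$,
$$e^{th-t^2(G+\beta)/2}=Ae^{-(G+\beta)(t-t_0)^2/2}\le A-c'q(t),\qquad t^2\le2t_0^2+2q(t).$$
Let $y_0=\min\{c'/2,\varepsilon\beta^2/4\}$. If $Y\le y_0$, then $N(t)e^{-\beta t^2/2}\le A+\varepsilon h^2/2$. Otherwise it is at most $A+t_1^2Y^2/y_0$. Since $\mathbb EA=\sqrt{1+G/\beta}$ and $\mathbb Eh^2=G$, the lemma follows. ∎

## S4. Proof of the Information Inequality

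We show that $\mathbb E\Gamma(g)/\lambda$ is at most the right side of (3) for *every* correction with $|g_\theta|\le2\log d$. Theorem 2 then follows from (S4).

*Step 1: passing to a fresh prompt.* Take $\varepsilon$ small enough that $D+\varepsilon<1$ and $\beta:=\lambda/2-\sigma^2-\varepsilon>0$. Set
$$u=\frac z{\sqrt d}\,\mathbf 1\{\|z\|^2\le(D+\varepsilon)d\},\qquad\xi=\sqrt d\,x,\qquad\tilde r=\langle\xi,u\rangle+\epsilon_{\ell+1}.$$
Replacing $r$ by $\tilde r$ changes $\mathbb E\Gamma(g)$ negligibly. By (S1) and (S3),
$$\frac{\mathbb E\Gamma(g)}\lambda\le I(\theta;\mathcal D\mid W)+\sum_\mu\log\mathbb E_{P_\mu}e^{(2\tilde rg-g^2)/\lambda}+o(1).\tag{S7}$$
Fix $\mu$, work under $P_\mu$, and write $w=w^\mu$ and $i=I(\theta;w)$.

*Step 2: conditioning.* Let $B_s$ be an independent Brownian motion in $\mathbb R^d$, and put $U_s=(\theta,\ sw/\sqrt d+B_s)$. Then $I(w;U_s)\le i+s/2$.

Let $\mathfrak m$ and $\mathfrak m_0$ be the laws of $u$ given $(\mathcal C,U_s)$ and given $\mathcal C$. Since $\Sigma\preceq I$, the measure $\mathfrak m_0$ satisfies the hypothesis of Lemma 2. Also,
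$$\mathbb E\,{\rm KL}(\mathfrak m\|\mathfrak m_0)\le I(w;U_s\mid\mathcal C)\le i+s/2.$$
Given $(\mathcal C,U_s,x)$, the number $t=2g/\lambda$ is fixed, and $|t|\le\log^2d$ for large $d$. Integrating over $u$ and the label noise gives
$$\mathbb E\big[e^{(2\tilde rg-g^2)/\lambda}\mid\mathcal C,U_s,x\big]=\int e^{t\langle\xi,u\rangle+\rho t^2/2-\lambda t^2/4}d\mathfrak m\le N(t)e^{-\beta t^2/2}.$$
The vector $\xi$ is independent of $(\mathcal C,U_s)$, so Lemma 2 applies conditionally.

*Step 3: choosing $s$.* Define
$$G(s)=\tfrac1d\,\mathbb E\|\mathbb E[z\mid\mathcal C,U_s]\|^2,\qquad S(s)=\tfrac1{d^2}\,\mathbb E\|{\rm Cov}(z\mid\mathcal C,U_s)\|_F^2.$$
These differ negligibly from the expectations of $G$ and $S$ in Lemma 2. The posterior mean is a martingale in $s$ with diffusion matrix ${\rm Cov}(z\mid\mathcal C,U_s)/\sqrt d$ [14]. Hence $G'(s)=S(s)$.

Take the constant $s_0=C_{\beta,\varepsilon}/\varepsilon$. Some $s\le s_0$ has $S(s)\le G(s_0)/s_0$, that is, $C_{\beta,\varepsilon}S(s)\le\varepsilon G(s_0)$. By Lemma 1,
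$$G(s)\le G(s_0)\le\big((2a+\varepsilon)i+C\big)/d.$$
Lemma 2 and Jensen's inequality now give
$$\log\mathbb E_{P_\mu}e^{(2\tilde rg-g^2)/\lambda}\le\frac12\log\Big(1+\frac{4a\,i}{(\lambda-2\sigma^2)d}\Big)+\frac{C'\varepsilon i+C}d,$$
where $C'$ does not depend on $\varepsilon$ once $\varepsilon$ is small.

By (S3), the average of $i$ over $\mu$ is at most $I(\theta;W)/k$. We sum in (S7), using concavity and $n/(kd)\to\gamma$. Since $2a\gamma/(\lambda-2\sigma^2)=\kappa_c/\kappa$, rescaling $\varepsilon$ gives the claim. ∎

## S5. Transformer Constructions

### A. Ridge regression

We work on the event $\|X\|_{\rm op}\le2+\sqrt\alpha$, $\|x\|\le2$, $\|y\|\le d$, whose complement has negligible probability. With $h=(2+\sqrt\alpha)^{-2}$, the iterations
$$u\leftarrow\frac{u-hX(X^\top u-y)}{1+h\rho},\qquad u'\leftarrow\frac{u'-hXX^\top u'+h\rho x}{1+h\rho}$$
converge geometrically to $\hat w$ and $\Sigma x$. We keep $u,u'$ in registers of the query token. These registers stay zero on context tokens.

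Each step needs a sum $\sum_{j\le\ell}s_jx_j$, with $s_j=\langle x_j,u\rangle-y_j$ or $s_j=\langle x_j,u'\rangle$. Use two heads. From the query token, their logits are $\pm\delta s_j$ on context token $j$ and $B$ on the query itself. Their values are $\pm e^Bx_j/(2\delta)$ on context tokens and zero on the query. The two outputs add to
$$\sum_js_jx_j+O\big({\rm poly}(d)(\delta+e^{-B}/\delta)\big).$$
From a context token all logits vanish, and the two heads cancel exactly. The ReLU layers perform the remaining linear operations.

An inner product $s$ of two query registers is computed similarly. Use logits $\pm\delta s$ on the query and $0$ elsewhere, with the query flag as value. The two attention weights on the query differ by $2\delta s\ell/(\ell+1)^2+O(\delta^2s^2)$, and we rescale.

Take $\delta=2^{-\lceil\log^3d\rceil}$ and $B=2\lceil\log^3d\rceil$, and round all scalars to $O(\log^3d)$ bits. Over $O(\log d)$ blocks, errors grow by a factor at most $e^{O(\log^2d)}$. We thus compute $\hat w$, $\Sigma x$ and $f^*$ to any fixed inverse polynomial accuracy, with description length $O(\log^4d)$. Clipping has a negligible effect. This proves Proposition 1(a).

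### B. The vector to be stored

Fix a task $w$, and let sums run over its $n/k$ samples. Put $\phi_\mu=\Sigma_\mu x_\mu$ and $\zeta_\mu=r_\mu\phi_\mu$. Since $\mathbb E[z\mid w,X]=\Sigma w$,
$$\mathbb E[\zeta_\mu\mid w]=\nu_dw/d,\qquad\nu_d=\mathbb E\,{\rm tr}\,\Sigma^2/d\to aD.$$
Define
$$\Xi=\sum_\mu(\zeta_\mu-\nu_dw/d),\qquad b=\Xi+\gamma aw,\qquad\Lambda=\sigma^2+\gamma a=\lambda_c/2.$$

Given $w$ with $\|w\|^2\le2d$, the $\zeta_\mu$ are i.i.d., their norms have bounded fourth moments, and their covariance has operator norm $O(1/d)$. The quantity $\mathbb E[\|\zeta_\mu\|^2\mid w]$ is affine in $\|w\|^2/d$ with bounded coefficients, and its mean tends to $\sigma^2aD$. It follows that $\|\Xi\|^2/d$ has conditional variance $O(1/d)$. Likewise, $\langle\Xi,w\rangle/d$ and $\langle\Xi,\hat w_\mu\rangle/d$ have conditional second moments $O(1/d)$; for the latter, separate the summand $\zeta_\mu$.

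Fix one sample and drop its index. By Chebyshev's inequality,
$$\frac{\|b\|^2}d\to s_b^2:=\gamma\sigma^2aD+\gamma^2a^2,\qquad\frac{\langle b,\hat w\rangle}d\to\gamma a(1-D),\qquad\frac{\|\hat w\|^2}d\to1-D,\tag{S8}$$
and any fixed deviation has probability $O(1/d)$. The limiting correlation $\omega\in(0,1)$ of $b$ and $\hat w$ satisfies
$$s_b^2(1-\omega^2)=\gamma aD\Lambda.\tag{S9}$$
Symmetry among the samples and $\mathbb E[r\mid Z]=0$ give
$$\mathbb E\,r\langle\phi,b\rangle=\frac kn\,\mathbb E\Big\langle\sum_\mu\zeta_\mu,b\Big\rangle\to aD\Lambda,\qquad\mathbb E\,r\langle\phi,\hat w\rangle=0.\tag{S10}$$
Finally, $\langle\phi,b\rangle$ and $\langle\phi,\hat w\rangle$ are bounded in $L^4$. Indeed, $b-\zeta$ and $\hat w$ are independent of $x$ jointly with $\Sigma$, and their norms have fourth moments $O(d^2)$.

### C. The code and its length

Fix $0<\omega'<\omega''<\omega$ and a large constant $A$. We let $d\to\infty$ first, and $o_A(1)$ refers to $A\to\infty$. Put
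$$p=\mathbb P(\mathcal N(0,1)>A),\qquad M=\lceil e^{\omega'^2A^2/2}\rceil.$$
Split the coordinates into $\lfloor d/M\rfloor$ groups of size $M$, discarding the remainder. For each task and group, store one bit recording whether some coordinate in the group has $b_i>As_b$.

Let $\chi$ be the ramp that rises linearly from $0$ at $\omega''A$ to $1$ at $\omega''A+1$. The network decodes
$$v_i=(\text{bit of the group of }i)\cdot\chi\big(\hat w_i/\sqrt{1-D}\big),$$
with $v_i=0$ on discarded coordinates. It predicts $f^*+\eta\langle\phi,v\rangle$, where $\eta=A\Lambda/s_b$.

To identify the task, we also store a key: the signs of the first $q=\lceil d^{3/4}\rceil$ coordinates of $w_j$. The score of task $j$ is $\langle{\rm key}_j,\hat w\rangle/q$.

- Given $w$, the component of $\hat w$ orthogonal to $w$ is spherically symmetric. The correct score therefore tends to $(1-D)\sqrt{2/\pi}$, and it exceeds $(1-D)/2$ with probability $1-O(1/q)$.
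- The other keys are independent of $\hat w$. By Hoeffding's inequality, all their scores are below $(1-D)/4$, except with negligible probability.

A ramp between these two levels selects the correct row of the table. Selection and decoding take $O(1)$ ReLU layers of width $O(d+k)$, since ${\rm bit}\cdot\chi=({\rm bit}+\chi-1)_+$. These layers return zero on context tokens. The remaining operations were built in part A. This defines $\theta_1$.

The keys and the fixed circuitry cost $o(n)$ nats. By rotation invariance and (S8), the limiting density of ones in the table is at most $Mp$. Let $H$ be the binary entropy. Using $\log\binom Ns\le NH(s/N)$ and concavity,
$$\limsup\frac{\mathbb EL(\theta_1)}n\le\frac{H(Mp)}{\gamma M}=\frac{pA^2(1-\omega'^2)}{2\gamma}\,(1+o_A(1)).\tag{S11}$$

### D. The training gain

The pair $(b,\hat w)$ is rotation invariant and satisfies (S8). It can therefore be represented as a standard Gaussian $d\times2$ matrix times a $2\times2$ matrix that converges in probability. Averages over groups thus converge to their Gaussian values.

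Specifically, let $(T_i,Y_i)_{i\le M}$ be independent standard normal pairs with correlation $\omega$, and let $V=\chi(Y_1)\mathbf 1\{\max_iT_i>A\}$. Then, in probability,
$$\langle b,v\rangle/d\to s_b\,\mathbb ET_1V,\qquad\langle\hat w,v\rangle/d\to\sqrt{1-D}\,\mathbb EY_1V,\qquad\|v\|^2/d\to\mathbb EV^2.$$
Decoding errors are rare:
$$\mathbb P(V\ne\mathbf 1\{T_1>A\})\le\mathbb P(T_1>A,\,Y_1<\omega''A+1)+Mp\,\mathbb P(Y_1>\omega''A)\le pe^{-cA^2}.$$
Consequently $\mathbb EV^2\sim p$, $\mathbb ET_1V\sim pA$ and $\mathbb EY_1V\sim\omega pA$ as $A\to\infty$.

Write the projection of $v$ onto the span of $b$ and $\hat w$ as $c_1b+c_2\hat w$. The coefficients converge in probability to constants
$$\bar c_1=(1+o_A(1))\,pA/s_b,\qquad\bar c_2=o_A(1)\,pA.$$
Let $\mathcal G$ be the event that the quantities in (S8) lie in a small fixed neighborhood of their limits. On $\mathcal G$ the coefficients are bounded.

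Given $(b,\hat w,r)$, the component of $\phi$ orthogonal to $b$ and $\hat w$ is spherically symmetric, while $v$ is fixed. By (S10) and the $L^4$ bounds,
$$\mathbb E\,r\langle\phi,v\rangle\mathbf 1_{\mathcal G}=\mathbb E\,r\langle\phi,c_1b+c_2\hat w\rangle\mathbf 1_{\mathcal G}\to\bar c_1aD\Lambda.$$
The same symmetry gives
$$\mathbb E\langle\phi,v\rangle^2\mathbf 1_{\mathcal G}\le\mathbb E\langle\phi,c_1b+c_2\hat w\rangle^2\mathbf 1_{\mathcal G}+\mathbb E\frac{\|\phi\|^2\|v\|^2}{d-2}.$$
Since $\|\phi\|^2\to aD$ in $L^2$, the right side has limit superior at most $O(p^2A^2)+aD\,\mathbb EV^2=aDp(1+o_A(1))$.

The event that $\mathcal G$, task identification or numerical accuracy fails has probability $O(d^{-3/4})$. Outputs are clipped, so this event adds $o(1)$ to the expected loss. Clipping cannot increase the loss unless $|y_{\ell+1}|>\log d$, which has negligible probability. Substituting $\eta$ and using (S9),
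$$\liminf\big[\sigma_d^2-\mathbb Ee^{\rm train}(\theta_1)\big]\ge2\eta\bar c_1aD\Lambda-\eta^2aDp(1+o_A(1))=\frac{pA^2\Lambda(1-\omega^2)}\gamma(1+o_A(1)).\tag{S12}$$
The ratio of (S12) to (S11) tends to $2\Lambda=\lambda_c$ as $A\to\infty$ and then $\omega'\uparrow\omega$. This proves Proposition 1(b). ∎

## S6. From Pretraining Tasks to New Tasks

With $O(1)$ nats stored per task, the usual information bound [13] does not give a vanishing generalization gap. We also use the smoothing effect of label noise. Let $g$ be the correction associated with $f_\theta$, and let $\psi_\theta(w)$ be the mean of $\min\{1,g^2\}$ over a fresh prompt from task $w$.

**Lemma 3.** *Suppose ${\rm KL}(P_{\theta,W}\|\pi\otimes P_W)=O(d)$ and $\mathbb E\frac1k\sum_j\psi_\theta(w_j)=O(1/d)$. Then $\Delta^{\rm ICL},\Delta^{\rm IDG}\to0$ and $e^{\rm ICL},e^{\rm IDG}\to\sigma^2$ in probability.*

*Proof.* Let $\Phi$ be the standard Gaussian measure on $\mathbb R^d$, and put $\mathcal A_\theta=\{w:\psi_\theta(w)\le d^{-1/2}\}$. By Markov's inequality, with probability $1-o(1)$ at least half of the tasks lie in $\mathcal A_\theta$.

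Under $\pi\otimes P_W$, the probability that this happens while $\Phi(\mathcal A_\theta)<1/\log d$ is at most $2^k(\log d)^{-k/2}$. By (S2), its probability under $P_{\theta,W}$ is $O(1/\log\log d)$. So $\Phi(\mathcal A_\theta)\ge1/\log d$ with probability $1-o(1)$.

Gaussian concentration [19] states that $\Phi(\mathcal A)\,\Phi\{{\rm dist}(\cdot,\mathcal A)\ge t\}\le e^{-t^2/4}$. Take $t=(\log d)^{1/4}$. Outside a set of measure $e^{-\sqrt{\log d}/4}\log d$, every $w$ lies within distance $t$ of some $w'\in\mathcal A_\theta$.

The likelihood ratio between the prompt laws of $w$ and $w'$ has second moment
$$\Big(1-\frac{2\|w-w'\|^2}{\rho d}\Big)^{-\ell/2}\le e^{Ct^2}$$
under $w'$. By Cauchy–Schwarz, $\psi_\theta(w)\le d^{-1/4}e^{Ct^2}$. Hence $\int\psi_\theta\,d\Phi=o(\log^{-2}d)$ with probability $1-o(1)$.

Both statements about $\Delta$ now follow from
$$(f_\theta-f^*)^2\le4\log^2d\,\min\{1,g^2\}+4(f^*)^2\mathbf 1\{|f^*|>\log d\}.$$
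The error of ridge regression on task $w$ is affine in $\|w\|^2/d$ with bounded coefficients, so both of its test errors tend to $\sigma^2$. The triangle inequality in $L^2$ finishes the proof. ∎

## S7. Proofs of the Threshold Theorems

Let $K=\mathbb E\,{\rm KL}(p_{\mathcal D}\|\pi)$. Since $\theta$ depends on $W$ only through $\mathcal D$,
$$K\ge I(\theta;\mathcal D)=I(\theta;W)+I(\theta;\mathcal D\mid W),\qquad K\ge{\rm KL}(P_{\theta,W}\|\pi\otimes P_W).\tag{S13}$$
Throughout, $g$ is the correction associated with $f_\theta$.

**Proof of Theorem 1(i).** Choose $\lambda'\in(\lambda_c,\lambda)$. Apply the bound of §S4 at $\lambda'$, with $\varepsilon$ small. It gives
$$\mathbb E\Gamma(g)\le\lambda'K+Cd,\qquad\mathbb E\Gamma(g/2)\le\lambda'K+Cd.$$
The network $\theta_0$ has expected training error $\sigma_d^2+O(1/d)$. Comparing with it in (1) gives $\mathbb E\Gamma(g)\ge\lambda K-Cd$. Hence $K=O(d)$, and
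$$\mathbb E\sum_\mu g(Z^\mu)^2=4\,\mathbb E\Gamma(g/2)-2\,\mathbb E\Gamma(g)=O(d).$$

Apply (S1) to $\varphi=-\min\{1,g^2\}$, using $e^{-u}\le1-u/2$ on $[0,1]$:
$$\mathbb E_{P_\mu}\min\{1,g^2\}\le2\,\mathbb E_{Q_\mu}g^2+2\,{\rm KL}(Q_\mu\|P_\mu).$$
By (S3), the average of the right side over $\mu$ is $O(d/n)=O(1/d)$. Lemma 3 completes the proof. ∎

**Proof of Theorem 1(ii).** Now $\lambda<\lambda_c$. Comparing with $\theta_1$ in (1) gives, for some $c>0$ and all large $d$,
$$\mathbb E\Gamma(g)/\lambda-K\ge cn.\tag{S14}$$
By (S4), $\limsup\mathbb Ee^{\rm train}<\sigma^2$.

Put $\iota_d=I(\theta;W)/n$ and $R=\kappa_c/\kappa$. Combining (3), (S13) and (S14) gives, for every $\varepsilon>0$,
$$c\le\tfrac12\log(1+2R\iota_d)-(1-\varepsilon)\iota_d+o(1).$$
Thus $\iota_d$ is bounded, and each limit point $\iota$ satisfies $c\le\frac12\log(1+2R\iota)-\iota$. It follows that
$$\iota\ge c/R,\qquad R\ge\frac{e^{2\iota}-1}{2\iota}\ge e^\iota.$$
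These are the two information bounds.

Finally, (S7), (S14) and Jensen's inequality imply
$$\frac1n\sum_\mu\mathbb E_{P_\mu}e^{(2\tilde rg-g^2)/\lambda}\ge e^{c}-o(1).$$
The integrand is at most $e^{\tilde r^2/\lambda}$. This bound is uniformly integrable, because $\tilde r$ is centered Gaussian given $u$, with variance at most $\sigma^2+\varepsilon<\lambda/2$. If $\mathbb E\Delta^{\rm IDG}\to0$ along a subsequence, then $g\to0$ in probability and the left side tends to $1$. This is a contradiction. ∎

**Proof of Theorem 3.** Put $K=\mathbb EL(\theta)$, so that $K\ge{\rm KL}(P_{\theta,W}\|\pi\otimes P_W)\ge I(\theta;W)$. On a fresh prompt from task $j$,
$$\mathbb E[r\mid Z,\theta]=\langle x,\mathbb E[z\mid\mathcal C,\theta]\rangle.$$
By Lemma 1 and (S3), every correction $g'$ therefore satisfies
$$\mathbb E_{\rm IDG}[2rg'-g'^2]\le\frac{(2a+\varepsilon)K}{kd}+\frac1d.$$
Comparison with $\theta_0$ gives $\mathbb E_{\rm IDG}[2rg-g^2]\ge\bar\lambda K/d^2-C/d$.

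Suppose $\kappa>2a/\bar\lambda$. Taking $g'=g$ gives $K=O(d)$. Taking $g'=g/2$ then gives $\mathbb E_{\rm IDG}\,g^2=O(1/d)$, as above. Lemma 3 applies.

Suppose $\kappa<2a/\bar\lambda$. Repeat §S5 with $b=w$, a fresh prompt and $\eta=A$. Now $s_b=1$, $\omega^2=1-D$ and $\mathbb E\,r\langle\phi,b\rangle\to aD$. The limiting gain in IDG error is at least $pA^2aD(1+o_A(1))$, and
$$\limsup\frac{\mathbb EL(\theta_1)}{d^2}\le\frac{\kappa pA^2(1-\omega'^2)}2(1+o_A(1)).$$
The ratio of these two bounds approaches $2a/\kappa>\bar\lambda$. The minimizer therefore has $\limsup\mathbb Ee^{\rm IDG}<\sigma^2$. Every predictor has $e^{\rm ICL}\ge\sigma_d^2$, so $\liminf\mathbb Eg_{\rm task}>0$. ∎
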